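# Limits of Beam Allocation for On-Grid Millimeter-Wave MIMO Tracking with Overlapped Codebooks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the beam allocation of Zhang et al. (2019) can be improved when the training beams overlap. We keep their model: one Rayleigh-faded path, $N$ antennas and a grid of $X$ angles at each end, and $M$ codebook beam pairs chosen without feedback for one tracking step. We assume that $N/X$ is bounded away from 0 and 1, and that $M$ lies between a large constant and the effective number of candidate directions. We find the least error probability over all allocations and estimators, up to constant factors and at every SNR. It is governed by the rational approximations of $N/X$. When pilots are scarce and the SNR is high, it scales as $M^{-4}$ for a fixed ratio such as $3/4$. For Fibonacci ratios it is polynomially smaller and scales as $M^{-3}$, up to an explicit logarithm. Switching off a vanishing fraction of the antennas can therefore reduce the error by a polynomial factor. We also show that no allocation brings the matching pursuit estimator of Zhang et al. near these limits. For ratio $3/4$ and a uniform prior, it needs $\Omega(N^2/\log^4N)$ pilots at every SNR, whereas $\Theta(N)$ suffice at a fixed SNR.

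## I. Introduction

Millimeter-wave (mmWave) links rely on narrow beams, so they must repeatedly estimate the angle of arrival (AoA) and the angle of departure (AoD). With one radio-frequency chain, each pilot tests one pair of beams. The pilot budget is therefore a main constraint on tracking.

Pseudorandom or multi-armed beams reduce this budget to a logarithm of the array size [2], [3], but they lie outside the steering codebook. For steering beams, comparing adjacent beams [4] or fitting the Dirichlet kernel [5] refines an angle estimate. Probing a random subset of predefined sectors has been demonstrated experimentally [6], and prior-aware beam selection is studied in [7]. The closest analysis known to us is [8], which treats an on-grid path with unknown gain. It bounds the error in terms of the beamforming gain and a minimum subspace distance, and notes that their optimal tradeoff is unknown.

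Zhang et al. [1] distribute $M$ pilots over codebook beam pairs, with repetition, to maximize the average successful tracking probability (ASTP). For overlapped beams they use an orthogonal matching pursuit (OMP) estimator, which is intended to exploit the leakage between beams. They optimize the allocation by search and give no converse for this case. We are not aware of a later one.

We ask how much the leakage can provide in their model. Our contributions are as follows.

1) We bound the ASTP of the OMP estimator for every allocation and every SNR. At the ratio $N/X=3/4$ used in [1], the bound is within a polylogarithmic factor of what the main lobes alone allow.

2) We characterize the optimal average tracking error probability (ATEP) up to constant factors, under the assumptions stated in the abstract. A random allocation that does not depend on the SNR attains it with a normalized correlator.

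3) We show that the optimum depends polynomially on the arithmetic of $N/X$. If one angle is uniform, the other is known, and the SNR and the other array are fixed, then a fixed rational ratio needs $\Theta(N^{3/4})$ pilots. A Fibonacci ratio needs $\Theta(N^{2/3})$.

The mechanism resembles a vernier scale, a principle also used in coprime arrays [9]. Here the two scales are the sidelobe period and the angular grid of a single uniform array. The proofs use classical tools of Boole, M. Riesz, Fano, and Vapnik and Chervonenkis, and an elementary argument in the style of Turán [10].

Section II gives the model. Section III treats the OMP estimator and Section IV treats all estimators. Section V gives examples and Section VI concludes.

**Notations:** Logarithms are natural. $\|x\|_{\mathbb Z}$ is the distance from $x$ to the nearest integer. On a grid of size $X$, $\langle u\rangle=1+\operatorname{dist}(u,X\mathbb Z)$. Unless stated otherwise, the constants $C,C_j,c_j>0$ and those in $\lesssim,\gtrsim,\asymp$ depend only on the margin $\delta$ in (1).

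## II. System Model

### A. Overlapped Codebooks

End $i\in\{1,2\}$ of the link has a uniform linear array of $N_i$ antennas. Its codebook steers to $X_i$ equally spaced normalized angles. Throughout,

$$\delta\le\kappa_i:=N_i/X_i\le1-\delta,\qquad 2\le N_i\le X_i-2. \tag{1}$$

Put $\varphi_i=\pi\kappa_i$, $\omega_i=\pi/X_i$ and

$$D_i(u)=\frac{\sin\varphi_iu}{N_i\sin\omega_iu},\qquad\text{so that}\quad |D_i(u)|\lesssim\frac1{\langle u\rangle}. \tag{2}$$

The inner product of codewords $k$ and $k'$ is $D_i(k-k')$ times a phase depending on $k$ and a phase depending on $k'$. Since $D_i(u+X_i)=(-1)^{N_i-1}D_i(u)$, any integer may serve as a beam index.

### B. Time-Varying AoA and AoD

The path has grid direction $z=(z_1,z_2)$, and its previous direction $z^0$ is known. As in [1], the prior is

$$p(z)=\prod_{i=1}^2\frac{\beta_i^{|z_i-z_i^0|}}{W_i},\qquad W_i=\sum_{k=1}^{X_i}\beta_i^{|k-z_i^0|},\qquad\beta_i\in[0,1].$$

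We call $W=W_1W_2$ the effective number of directions. For $\beta_i=1$ we have $W_i=X_i$, and for $\beta_i=0$ we have $W_i=1$.

We need two properties of the prior. The first is

$$Wp(z)\le\prod_i\min\{1,\;e^{1-|z_i-z_i^0|/(2W_i)}\}. \tag{3}$$

To see this, let $d$ be the largest grid distance from $z_i^0$. If $\beta_i^d\ge1/2$, then $W_i\ge d/2$. Otherwise $W_i\ge1/(2(1-\beta_i))$. Either bound gives (3).

Second, $W_i(1-\beta_i)\le2$, so $\beta_i^k\ge1/2$ for $k\le W_i/4$. Hence the grid contains a box $I^\star$, with sides of $\lfloor W_i/4\rfloor+1$ points, such that

$$p(z)\ge1/(4W)\qquad(z\in I^\star). \tag{4}$$

### C. Beam Training Protocol

An allocation is a list of beam pairs $b_1,\dots,b_M\in\mathbb Z^2$, fixed before training and with repetitions allowed. Define

$$s_b(z)=D_1(b^{(1)}-z_1)\,D_2(b^{(2)}-z_2),\qquad\mathbf s(z)=(s_{b_m}(z))_{m=1}^M .$$

We remove the beam phases from the observations and absorb the path phase in the gain. The model of [1] then reads

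$$\mathbf y=\sqrt{r_0}\,\alpha\,\mathbf s(z)+\mathbf n,\qquad\alpha\sim\mathcal{CN}(0,1),\quad\mathbf n\sim\mathcal{CN}(\mathbf 0,\mathbf I). \tag{5}$$

Here $z,\alpha,\mathbf n$ are independent, $\alpha$ is unknown, and $r_0$ is $N_1N_2$ times the SNR before beamforming. The ATEP is $\Pr(\hat z\ne z)=1-\mathrm{ASTP}$. Its minimum over all allocations and estimators is denoted by $P_e^\star$.

## III. Special Case: The OMP-Based Estimator

The power-based estimator of [1] returns a probed direction, so its ASTP is at most $M/W$. The OMP-based estimator is

$$\hat z=\arg\max_{z'}|\mathbf s(z')^{\mathrm T}\mathbf y|. \tag{6}$$

It can return any direction. Problem (P5) of [1] asks for the allocation that maximizes its ASTP, and the next theorem bounds the value of that problem.

**Theorem 1.** *Assume (1). For every allocation and every $r_0$, estimator (6) satisfies the following.*

*(a) $\mathrm{ASTP}\lesssim M\log(2W_i)/W_i$ for $i=1,2$.*

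*(b) If $\kappa_i=1-1/q_i$ for integers $q_1,q_2\ge2$, then $\mathrm{ASTP}\lesssim M(\log X_1\log X_2)^2/W$.*

*Proof:* See Appendix A. ∎

Part (b) covers the ratio $48/64$ of [1]. The loss arises because the vectors $\mathbf s(z')$ in (6) are not normalized.

## IV. Extension to General Estimators

### A. The Optimal ATEP

A sidelobe of (2) is an oscillation $\sin\varphi u$ times an envelope of order $1/u$. Moving the path by $t$ grid points changes the envelope by a fraction of about $t/u$. It changes the oscillation by about $\|\kappa t\|_{\mathbb Z}$, apart from a sign that the unknown gain absorbs. A shift is hard to detect when both changes are small.

To count such shifts, let $M\le W$ and define

$$\Delta=\frac WM,\qquad L_i=\max\Big\{1,\frac{W_i}M\Big\},\qquad\ell=\log\big(2+\min\{\Delta,M,W_1,W_2\}\big),$$

$$T_i(\tau)=L_i(e^\tau-1),\qquad B_i(\tau)=\{t\in\mathbb Z:\ |t|\le T_i(\tau),\ \|\kappa_it\|_{\mathbb Z}\le\tau/\ell\}.$$

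With $n_i(\tau)=|B_i(\tau)|$, put

$$\Theta=\frac{\log W}{\ell^2}+\max_{i=1,2}\ \sup_{0<\tau\le\ell/4}\frac{\log n_i(\tau)}{\tau^2}. \tag{7}$$

**Theorem 2.** *Assume (1). There is a constant $C_0$ such that, for $C_0\le M\le W$ and every $r_0>0$,*

$$P_e^\star\asymp\min\Big\{1,\ \frac{\Delta^2\,\Theta}{r_0}\Big\}.$$

*One allocation and one estimator attain this order for all $r_0$.*

The rest of this section proves the theorem, and its hypotheses remain in force. The first lemma is the converse.

**Lemma 1.** *Every allocation and estimator have $\mathrm{ATEP}\gtrsim\min\{1,\Delta^2\Theta/r_0\}$.*

*Proof:* See Appendix B. ∎

### B. Beams That Separate Two Directions

Because the gain is unknown, the relevant squared distance is

$$\rho(z,z')=\min_{c\in\mathbb R}\|\mathbf s(z)-c\,\mathbf s(z')\|^2 .$$

For $\eta>0$, let $\mathcal G(z,z',c,\eta)$ be the set of $b\in\mathbb Z^2$ such that

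$$|s_b(z)-c\,s_b(z')|>\eta\quad\text{and}\quad b^{(i)}\not\equiv z_i,z_i'\pmod{X_i}\ \ (i=1,2).$$

If the allocation meets this set for every real $c$, then $\rho(z,z')\ge\eta^2$.

**Lemma 2.** *Let $z_1'-z_1\equiv t\pmod{X_1}$ with $1\le|t|\le X_1/2$. Let $U\le X_1$ and $V$ be positive integers. Let $R$ be a rectangle of $16U\times16V$ integer points inside $z+[-HU,HU]\times[-HV,HV]$. For every real $c$, at least $1/256$ of $R$ lies in $\mathcal G(z,z',c,\eta)$, where*

$$\eta=c_0\,\frac{\|\kappa_1t\|_{\mathbb Z}+\min\{1,|t|/U\}}{H^6\,UV}.$$

*The same holds with the two ends exchanged.*

*Proof:* See Appendix C. ∎

A few random beams meet all large sets $\mathcal G$ at once. To show this, let

$$Q(b)=\prod_iN_i\sin\omega_i(b^{(i)}-z_i)\,\sin\omega_i(b^{(i)}-z_i').$$

Then $\mathcal G$ is the set on which $Q(b)^2[(s_b(z)-cs_b(z'))^2-\eta^2]$ is positive. In coordinate $i$, the frequencies of this function lie in $\{0,\pm2\varphi_i\}+\{0,\pm2\omega_i\}$. All these functions therefore belong to one real vector space of dimension at most 81.

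We use the Vapnik–Chervonenkis inequality in the following form [11, Chs. 12–13]. Consider the positivity sets of a $d$-dimensional function space and $k$ i.i.d. samples. The probability that the empirical frequency of some set differs from its probability by more than $\epsilon$ is at most $8(k+1)^de^{-k\epsilon^2/32}$. Consequently:

> **(S)** Fix $\gamma>0$. Under any distribution on $\mathbb Z^2$, $k$ i.i.d. samples meet every set $\mathcal G$ of probability at least $\gamma$, except with probability $C_\gamma e^{-c_\gamma k}$.

### C. An Order-Optimal Allocation

Put $J(b)=\prod_i(1+|b^{(i)}-z_i^0|/W_i)$ and $R_0=z^0+(0,16\lfloor W_1\rfloor]\times(0,16\lfloor W_2\rfloor]$.

**Algorithm 1.**

1. Choose $C_1$ anchor beams that meet every set $\mathcal G$ containing at least $1/256$ of $R_0$. They exist by (S).
2. Draw the other $M-C_1\ge M/2$ beams independently from the distribution $\nu(b)\propto J(b)^{-2}$ on $\mathbb Z^2$.
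3. Return the direction $z'$ that maximizes $|\mathbf s(z')^{\mathrm T}\mathbf y|^2/\|\mathbf s(z')\|^2+\log p(z')$.

Step 3 is the usual normalized correlator, as in [2], with a prior term. By Lemma 2, the anchors ensure that no $\mathbf s(z')$ vanishes.

Let $\mathcal C_\tau(z)$ consist of the directions $z'$ with $z_i'-z_i\in B_i(\tau)$ modulo $X_i$ for both $i$. Define $\rho_\tau(z)=\min_{z'\notin\mathcal C_\tau(z)}\rho(z,z')$.

**Lemma 3.** *For $0<\tau\le\ell/4$, Algorithm 1 gives $\mathbb E[1/\rho_\tau(z)]\lesssim J(z)^{20}\Delta^2/\tau^2$.*

*Proof:* See Appendix D. ∎

**Lemma 4.** *With $\tau_k=2^{-k}\ell$, we have $\sum_{k\ge2}\tau_k^{-2}\log n_i(\tau_k)\lesssim\Theta$.*

*Proof:* See Appendix E. ∎

*Proof of Theorem 2:* Only the upper bound remains. Fix the allocation, the gain $\alpha$, and a true direction $z$ with $p(z)>0$.

Let $\mathbf u,\mathbf u'$ be the unit vectors along $\mathbf s(z),\mathbf s(z')$. Put $\mathbf A=(\mathbf u'\mathbf u'^{\mathrm T}-\mathbf u\mathbf u^{\mathrm T})/2$ and $\sigma^2=1-(\mathbf u^{\mathrm T}\mathbf u')^2$. On the span of $\mathbf u,\mathbf u'$, the matrix $\mathbf A$ has trace zero and $\mathbf A^2=\sigma^2\mathbf I/4$. Also $\mathbf u^{\mathrm T}\mathbf A\mathbf u=-\sigma^2/2$ and $\sigma^2\|\mathbf s(z)\|^2=\rho(z,z')$. With $\mathbf m=\sqrt{r_0}\alpha\mathbf s(z)$, Gaussian integration gives

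$$\mathbb E\,e^{\mathbf y^{\mathrm H}\mathbf A\mathbf y}=\frac{\exp\big(\mathbf m^{\mathrm H}\mathbf A(\mathbf I-\mathbf A)^{-1}\mathbf m\big)}{\det(\mathbf I-\mathbf A)}\le\frac43e^{-r_0|\alpha|^2\rho(z,z')/4}.$$

By Markov's inequality, $z'$ scores at least as high as $z$ with probability at most

$$\frac43\sqrt{\frac{p(z')}{p(z)}}\;e^{-r_0|\alpha|^2\rho(z,z')/4}. \tag{8}$$

Put $a(z)=(Wp(z))^{-1/2}\ge1$. By (3), each square root in (8) is at most $a(z)$, and their sum over $z'$ is $\lesssim a(z)W$.

Partition the competitors into the complement of $\mathcal C_{\tau_2}(z)$ and the sets $\mathcal C_{\tau_k}(z)\setminus\mathcal C_{\tau_{k+1}}(z)$ for $k\ge2$. The $k$-th set has fewer than $n_1(\tau_k)n_2(\tau_k)$ elements. For $K\ge1$,

$$\mathbb E_\alpha\min\{1,Ke^{-r_0|\alpha|^2\rho/4}\}\le\frac{4(1+\log K)}{r_0\rho}.$$

A union bound within each part therefore gives

$$\Pr(\hat z\ne z\mid z)\lesssim\frac{a(z)}{r_0}\left[\frac{\log W}{\rho_{\tau_2}(z)}+\sum_{k\ge2}\frac{\log\big(n_1(\tau_k)n_2(\tau_k)\big)}{\rho_{\tau_{k+1}}(z)}\right].$$

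By Lemmas 3 and 4, the bracket has expectation $\lesssim J(z)^{20}\Delta^2\Theta$. By (3), $\sum_zp(z)a(z)J(z)^{20}\lesssim1$. The bracket does not involve $r_0$, so some realization of the allocation has $\mathrm{ATEP}\lesssim\Delta^2\Theta/r_0$ for all $r_0$. ∎

## V. Examples

When pilots are scarce, (7) reduces to one Diophantine quantity:

$$\mu=\min_{i=1,2}\ \min_{t\in\mathbb Z,\ t\ge1}\ \max\{\ell\|\kappa_it\|_{\mathbb Z},\ t/L_i\}.$$

**Corollary 1.** *Assume (1), $W_1\ge W_2$ and $C_0\le M\le W_1/\log W$, with $C_0$ large enough. Put $L=W_1/M$. Then*

$$P_e^\star\asymp\min\Big\{1,\frac{\Delta^2}{r_0\mu^2}\Big\},\qquad\frac1L\le\mu\le\sqrt{\frac\ell L}.$$

*Both extremes occur, up to constants.*

*(a) If $\kappa_1$ has denominator $q$, then, with constants that also depend on $q$,*

$$P_e^\star\asymp\min\Big\{1,\frac{W_1^4W_2^2}{r_0M^4}\Big\}.$$

*(b) If $N_i,X_i$ are consecutive Fibonacci numbers at each end with $W_i>M$, then*

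$$P_e^\star\asymp\min\Big\{1,\frac{W_1^3W_2^2}{r_0\,\ell M^3}\Big\}.$$

*(c) If $W_1=W_2$, any arrays can be brought to the order in (b) by switching off a fraction $O(1/\sqrt{L\ell})$ of the antennas at the edge of each array. The grids are unchanged.*

*Proof:* See Appendix F. ∎

Thus a fixed rational ratio has the worst possible order. At high SNR, its optimal error exceeds that of a Fibonacci ratio by a factor of order $L\ell$.

**Corollary 2.** *Fix the SNR before beamforming and a sufficiently small target ATEP. As $N\to\infty$, the least number of pilots has the following order. The constants may depend on all the fixed parameters.*

| Setting | Fixed rational $N/X\in(0,1)$ | Consecutive Fibonacci $N,X$ |
|---|---|---|
| $N_1=N$, $\beta_1=1$, $\beta_2=0$, second end fixed and satisfying (1) | $N^{3/4}$ | $N^{2/3}$ |
| $N_1=N_2=N$, $X_1=X_2=X$, $\beta_1=\beta_2=1$ | $N$ | $N/\sqrt{\log\log N}$ |

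*Proof:* See Appendix F. ∎

In the second row with ratio $3/4$, Theorem 1(b) shows that the OMP estimator needs $\Omega(N^2/\log^4N)$ pilots, however high the SNR.

**Remark 1:** The arithmetic gain relies on the assumption of [1] that the path lies exactly on the grid, and we do not claim it for continuous angles. It shows that conclusions drawn from an on-grid model can depend polynomially on the grid chosen. Our constants are not optimized. The simulations in [1] have $M>W$ and lie outside the range of Theorem 2.

## VI. Conclusions

We have determined the optimal one-step ATEP of single-path, on-grid tracking with overlapped steering codebooks, up to constants, under (1) and for $C_0\le M\le W$. The optimum depends on how well $N/X$ is approximated by fractions with small denominators. A random allocation with a normalized correlator attains it and has no error floor. When $M$ is small compared with $W_i/\log(2W_i)$ at either end, the unnormalized OMP estimator fails for every allocation and SNR.

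## Appendix A: Proof of Theorem 1

Let $G(z,z')=\mathbf s(z)^{\mathrm T}\mathbf s(z')$. If $\mathbf s(z)=\mathbf 0$, estimator (6) almost surely does not return $z$. Otherwise put

$$\chi(z)=\frac{G(z,z)}{\max_{z'}|G(z,z')|}\in(0,1],$$

and let $z'$ attain the maximum.

Given $z$, the statistics $\xi=\mathbf s(z)^{\mathrm T}\mathbf y$ and $\xi'=\mathbf s(z')^{\mathrm T}\mathbf y$ are centered complex Gaussians. Cauchy–Schwarz gives $G(z',z')\ge G(z,z)/\chi^2$, so

$$v:=\operatorname{Var}\xi'=r_0G(z,z')^2+G(z',z')\ge\chi^{-2}\operatorname{Var}\xi .$$

The success probability at $z$ is therefore at most

$$\Pr(|\xi|^2\ge\chi v)+\Pr(|\xi'|^2\le\chi v)\le2\chi(z).$$

The $i$-th marginal of $p$ is at most $1/W_i$. Splitting at distance $W_i$ gives $\mathbb E\langle b^{(i)}-z_i\rangle^{-1}\lesssim\log(2W_i)/W_i$. Since $z_1,z_2$ are independent, parts (a) and (b) follow respectively from

$$\chi(z)\lesssim\sum_m\frac1{\langle b_m^{(1)}-z_1\rangle},\qquad\chi(z)\lesssim\log X_1\log X_2\sum_m|s_{b_m}(z)|. \tag{9}$$

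**First bound.** We use two classical facts.

- *M. Riesz's lemma* [12, Sec. 5.1]. If a real trigonometric polynomial $f$ of degree $n$ has its largest modulus at $x_0$, then $|f(x)|\ge|f(x_0)|\cos n(x-x_0)$ for $|x-x_0|\le\pi/(2n)$.
- *Boole's lemma* [13]. For $a_m>0$, distinct real $\zeta_m$ and $h>0$, the set $\{\zeta:\sum_ma_m/(\zeta_m-\zeta)>h\}$ is a union of open intervals with right endpoints $\zeta_m$. Their total length is $\sum_ma_m/h$.

Drop the index 1, and represent $u_m=b_m^{(1)}-z_1$ in $[0,X)$. If some $u_m=0$, the bound is trivial. Otherwise define, for real $u$,

$$g(u)=\sum_mD_2(b_m^{(2)}-z_2)^2\,D(u_m)D(u_m-u).$$

This is a trigonometric polynomial of degree at most $N-1$ in $\omega u$. At integers it takes values $\pm G(z,z')$, and $g(0)=G(z,z)$. Riesz's lemma gives

$$K:=\frac{\sup|g|}{g(0)}\le\frac1{\chi\cos(\varphi/2)}\lesssim\frac1\chi .$$

Let $w_m=s_{b_m}(z)^2/g(0)$, so that $\sum_m w_m=1$, and discard the terms with $w_m=0$. Call the points of $\kappa^{-1}\mathbb Z$ nodes. No remaining $u_m$ is a node. At a node $u$, (2) gives

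$$\left|\sum_mw_m\frac{\sin\omega u_m}{\sin\omega(u_m-u)}\right|=\frac{|g(u)|}{g(0)}\le K. \tag{10}$$

Fix $R\le X/2$, and let $k_R$ count the $u_m\le R$. At a node $u\in[0,R)$, the terms of (10) with $u_m>R$ are positive. Put

$$\zeta(u)=\frac{\sin\omega u}{\sin\omega u+\cos\omega u}.$$

Its derivative on $[0,X/2]$ lies in $[\omega/2,\omega]$. At every node in $[0,R)$,

$$\sum_{u_m\le R}\frac{w_m\zeta(u_m)}{\zeta(u_m)-\zeta(u)}=(\sin\omega u+\cos\omega u)\sum_{u_m\le R}w_m\frac{\sin\omega u_m}{\sin\omega(u_m-u)}\le\sqrt2K .$$

Merge equal $u_m$ and apply Boole's lemma with $h=\sqrt2K$. The interval ending at $\zeta(u_m)$ omits the image of the node just below $u_m$, so its length is at most $\omega/\kappa$. Hence $\sum_{u_m\le R}w_mu_m\lesssim Kk_R$. Summing over $R=X/2,X/4,\dots$ gives

$$\sum_{u_m\le X/2}w_m\lesssim K\sum_R\frac{k_R}R\lesssim K\sum_m\frac1{\langle u_m\rangle}.$$

Reflection gives the same bound for $u_m>X/2$. Since $\sum_mw_m=1$ and $K\lesssim1/\chi$, the first bound in (9) follows.

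**Second bound.** Take all beam indices in the grid, and consider one end, with $\kappa=1-1/q$ and true index $x$. The $X\times X$ matrix $\mathbf P=\kappa[D(a-a')]$ is an orthogonal projection of rank $N$. Thus $\mathbf Q=\mathbf I-\mathbf P$ has rank $X/q$.

Let $\mathbf E$ be the coordinate projection on $\Lambda=\{a:a\equiv x\bmod q\}$. By (2), the restriction of $\mathbf Q$ to $\Lambda\times\Lambda$ is $\mathbf I/q$. The $X/q$ vectors $\sqrt q\,\mathbf Q\mathbf e_a$, $a\in\Lambda$, are therefore an orthonormal basis of the range of $\mathbf Q$. This means $\mathbf Q=q\mathbf Q\mathbf E\mathbf Q$.

It follows that $\mathbf R=\mathbf I-q\mathbf Q\mathbf E$ satisfies $\mathbf R\mathbf P=\mathbf R$. Its absolute row sums are $\lesssim\log X$ by (2). For $a\notin\Lambda$ and any index $b$,

$$D(b-x)\,\mathbf R[a,b]=D(a-x)\big(\mathbf 1_{b=a}+(q-1)\mathbf 1_{b=x}\big).$$

Now apply $\kappa_1\kappa_2\mathbf R_1\otimes\mathbf R_2$ to the vector $G(z,\cdot)$. Its entry at $a=(a_1,a_2)$, with $a_i\notin\Lambda_i$, yields

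$$|s_a(z)|\sum_m\prod_i\Big(\mathbf 1_{b_m^{(i)}=a_i}+(q_i-1)\mathbf 1_{b_m^{(i)}=z_i}\Big)\lesssim\log X_1\log X_2\,\max_{z'}|G(z,z')|. \tag{11}$$

Let a beam $b$ with $s_b(z)\ne0$ be used $\lambda_b$ times. Choose $a_i=b^{(i)}$ if $b^{(i)}\ne z_i$, and otherwise let $a_i$ be a neighbor of $z_i$. Then $a_i\notin\Lambda_i$. Since $|D_i(1)|\gtrsim1$, the left side of (11) is $\gtrsim\lambda_b|s_b(z)|$. Substituting in $G(z,z)=\sum_b\lambda_bs_b(z)^2$ proves the second bound in (9). ∎

## Appendix B: Proof of Lemma 1

**A testing bound.** Replacing $\mathbf s(z)$ by $-\mathbf s(z)$ does not change the law of $\mathbf y$. Suppose that, after such sign changes, the vectors $\mathbf s(z)$ of $n\ge3$ directions lie in a ball of radius $d$.

Given $\alpha$, the mutual information between $\mathbf y$ and a uniform choice among these directions is at most $r_0|\alpha|^2d^2$. If this is at most $0.1\log n$, Fano's inequality gives an error of at least $0.9-\log2/\log3>1/4$. The average error over the $n$ directions is thus

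$$\gtrsim\min\Big\{1,\frac{\log n}{r_0d^2}\Big\}. \tag{12}$$

**Typical leakage.** For a decreasing function $f>0$, put

$$\mathcal N_f(z)^2=\sum_m\frac{f(\langle b_m^{(1)}-z_1\rangle)^2}{\langle b_m^{(2)}-z_2\rangle^2},\qquad S_f(h)=\sum_{1\le u\le W_1}\ \sum_{1\le v\le W_2}\min\Big\{1,\frac{h^2f(u)^2}{v^2}\Big\}.$$

Let $z$ be uniform on a box whose sides have between $W_i/8$ and $W_i$ points. Each circular distance occurs at most twice along a side. Markov's inequality, applied to $\min\{1,h^2\mathcal N_f^2\}$, gives

$$\Pr(\mathcal N_f(z)\ge1/h)\lesssim S_f(h)/\Delta. \tag{13}$$

Fix a small $\epsilon>0$. We apply (13) twice.

*First choice.* Take $f_0(u)=1/u$ and $h=\epsilon\Delta/\ell$. A dyadic box $[2^j,2^{j+1})\times[2^k,2^{k+1})$ with $j+k=s$ contributes at most $h2^{-|s-\log_2h|}$. The number of these boxes is at most

$$1+\min\{s,\ \log_2W_1,\ \log_2W_2,\ \log_2W-s\}\lesssim\ell+|s-\log_2\Delta|.$$

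Therefore $S_{f_0}(h)\lesssim h(\ell+\log(\ell/\epsilon))\lesssim\sqrt\epsilon\,\Delta$.

*Second choice.* Suppose $T=T_1(\tau)\ge1$. Take $f_1(u)=\min\{1/u,T/u^2\}$ and $h=\epsilon\Delta/\tau$, and put $U=\max\{1,h/W_2\}$. The sum over $v$ is $\lesssim\min\{W_2,hf_1(u)\}$, so

$$S_{f_1}(h)\lesssim h\int_0^\infty\min\Big\{\frac1U,\frac1u,\frac T{u^2}\Big\}\,du\lesssim h\log\big(1+\sqrt{T/U}\big).$$

We have $U\ge\epsilon L_1/\tau$. This is immediate if $L_1=\Delta/W_2$, and if $L_1=1$ it follows from $\tau\ge\log2$. Hence $T/U\le\tau^2e^\tau/\epsilon$, and the logarithm is at most $2\tau/\sqrt\epsilon$. Again $S_{f_1}(h)\lesssim\sqrt\epsilon\,\Delta$.

For a small constant $\epsilon$, each of the bounds

$$\mathcal N_{f_0}(z)\lesssim\ell/\Delta,\qquad\mathcal N_{f_1}(z)\lesssim\tau/\Delta \tag{14}$$

therefore fails with probability at most $1/24$.

**The first term of $\Theta$.** By (2) and (14), at least half of $I^\star$ has $\|\mathbf s(z)\|\lesssim\ell/\Delta$. Equations (4) and (12) give

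$$\mathrm{ATEP}\gtrsim\min\Big\{1,\frac{\Delta^2\log W}{r_0\ell^2}\Big\}.$$

**The second term.** By symmetry take $i=1$. Fix $\tau\le\ell/4$ with $n_1(\tau)>1$, so that $n_1(\tau)\ge3$ and $T\ge1$. Note that $L_1=W_1/\min\{W_1,M\}$, which gives $T\le2W_1$.

If $T>W_1/16$, then $\tau\gtrsim\ell$ and $\log n_1(\tau)\lesssim\log W$, so the first term dominates. Assume therefore that $T\le W_1/16$.

For $t\in B_1(\tau)$, let $\sigma_t=(-1)^k$, where $k$ is the integer nearest to $\kappa_1t$. For all integers $u$,

$$|D_1(u)-\sigma_tD_1(u-t)|\lesssim\frac{\|\kappa_1t\|_{\mathbb Z}}{\langle u\rangle}+\frac{|t|}{\langle u\rangle\langle u-t\rangle}.$$

To verify this, change first the numerator and then the denominator in (2). If $t\ne0$ and a denominator vanishes, the last term is at least $1/2$, so the bound still holds.

The larger of $\langle u\rangle$ and $\langle u-t\rangle$ is at least $|t|/2$. The last term is thus $\lesssim f_1(\langle u\rangle)+f_1(\langle u-t\rangle)$. Writing $z_t=z+(t,0)$, we obtain

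$$\|\mathbf s(z)-\sigma_t\mathbf s(z_t)\|\lesssim\frac\tau\ell\,\mathcal N_{f_0}(z)+\mathcal N_{f_1}(z)+\mathcal N_{f_1}(z_t). \tag{15}$$

Form a box $I$ by removing $\lfloor T\rfloor$ points from both ends of the first side of $I^\star$. For each $t$, (14) shows that (15) is $\lesssim\tau/\Delta$ for at least $7/8$ of $z\in I$. Hence, for at least half of $z\in I$, this holds for at least $3/4$ of $t\in B_1(\tau)$, and so for at least three values of $t$.

Apply (12) to each such group of directions $z_t$, and average over $z\in I$. Every translate $I+(t,0)$ lies in $I^\star$, so (4) gives

$$\mathrm{ATEP}\gtrsim\min\Big\{1,\frac{\Delta^2\log n_1(\tau)}{r_0\tau^2}\Big\}.\qquad∎$$

## Appendix C: Proof of Lemma 2

Drop the index 1. For real $c$, define

$$F(u)=\sin\varphi u\,\sin\omega(u-t)-c\sin\varphi(u-t)\,\sin\omega u,$$

so that

$$F(u)=N\sin\omega u\,\sin\omega(u-t)\,\big[D(u)-cD(u-t)\big]. \tag{16}$$

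Let $F_{\max}$ be the maximum of $|F(u)|$ over integers $|u|\le2U$, attained at $u_0$.

**One large value.** The odd part of $F$ is

$$O(u)=-\sin\omega t\,\sin\varphi u\cos\omega u+c\sin\varphi t\,\cos\varphi u\sin\omega u .$$

Direct expansion gives

$$2\cos\omega\cos2\varphi\;O(1)-\cos\varphi\;O(2)=2\sin\omega t\,\sin\varphi\,\sin(\varphi+\omega)\sin(\varphi-\omega).$$

By (1), the last three factors are $\gtrsim1$. Hence $F_{\max}\gtrsim\omega|t|$.

Next put $a=\max\{1,\lfloor U/2\rfloor\}$. For $u\in\{a,a+1\}$ we have $\sin\omega u\gtrsim\omega U$, and so

$$|\sin\varphi u-c\sin\varphi(u-t)|\le\frac{|F(u)|+\omega|t|}{\sin\omega u}\lesssim\frac{F_{\max}}{\omega U}.$$

Eliminate $c$ between these two inequalities, using

$$\sin\varphi a\,\sin\varphi(a+1-t)-\sin\varphi(a+1)\,\sin\varphi(a-t)=\sin\varphi\,\sin\varphi t .$$

This gives $|\sin\varphi t|\lesssim F_{\max}/(\omega U)$. Altogether,

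$$F_{\max}\gtrsim\omega\big(|t|+U\|\kappa t\|_{\mathbb Z}\big). \tag{17}$$

**Many large values.** Along any arithmetic progression, $F$ is a combination of four exponentials of modulus one. It therefore satisfies a recurrence of order four whose characteristic roots have modulus one. The extreme coefficients have modulus one, and all five moduli sum to at most 16.

Thus, for each $k=1,\dots,U$, one of the points $u_0+k,\dots,u_0+4k$ has $|F|\ge F_{\max}/15$. Each point arises from at most four values of $k$. So there are at least $U/4$ such points in $(u_0,u_0+4U]$, and they are distinct modulo $4U$.

A combination $f$ of four exponentials of modulus one also satisfies

$$|f(n)|\lesssim(1+|n|)^3\max_{0\le j\le3}|f(j)|\qquad(n\in\mathbb Z).$$

This follows by induction on the number of terms: if $\zeta$ is one of the roots, then $f(n+1)-\zeta f(n)$ has one term fewer.

Apply this along the progression of step $4U$ through each point found above. The first side of $R-z$ contains four consecutive terms of that progression, within $O(H)$ steps. Hence at least $1/64$ of this side has $|F(u)|\gtrsim H^{-3}F_{\max}$. At these points $u\not\equiv0,t\pmod X$, and (16) and (17) give

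$$|D(u)-cD(u-t)|\gtrsim\frac{|t|+U\|\kappa t\|_{\mathbb Z}}{H^5U(U+|t|)}\gtrsim\frac{\|\kappa t\|_{\mathbb Z}+\min\{1,|t|/U\}}{H^5U}. \tag{18}$$

**The second coordinate.** Of any two consecutive integers $v$, one has $|\sin\varphi_2v|\ge\frac12\sin\varphi_2$. So at least half of the rows of $R-z$ have $v\not\equiv0\pmod{X_2}$ and $|D_2(v)|\gtrsim1/(HV)$. Since $X_2\ge4$, at most a quarter of the rows have $v\equiv z_2'-z_2$. Discard those, which leaves at least a quarter of all rows.

On each remaining row,

$$s_b(z)-c\,s_b(z')=D_2(v)\,[D(u)-c_vD(u-t)]$$

for some real $c_v$. Applying (18) with $c_v$ in place of $c$ proves the lemma. ∎

## Appendix D: Proof of Lemma 3

Write $J=J(z)$. If $z'\notin\mathcal C_\tau(z)$, then at some end the difference $t$, reduced to $|t|\le X_i/2$, lies outside $B_i(\tau)$. By symmetry take $i=1$. Then one of the following holds:

$$\text{(I)}\ \ \|\kappa_1t\|_{\mathbb Z}>\tau/\ell,\qquad\text{(II)}\ \ |t|>L_1(e^\tau-1).$$

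Treat each case separately, and let $Y$ be the maximum of $\tau^2/(\Delta^2\rho(z,z'))$ over the directions $z'$ in that case. It suffices to show that $\mathbb EY\lesssim J^{20}$.

**The anchors.** Apply Lemma 2 to $R_0$, with $H\lesssim J$. In both cases $\|\kappa_1t\|_{\mathbb Z}+\min\{1,|t|/W_1\}\gtrsim\tau/M$, because $\tau\le\ell\lesssim M$ and $L_1\ge W_1/M$. Thus $\sqrt{\rho(z,z')}\gtrsim\tau/(J^6M^2\Delta)$, and always

$$Y\lesssim J^{12}M^4. \tag{19}$$

**The random beams.** Fix $A\in[1,M]$. Put $\tau'=\ell$ in case (I) and $\tau'=\tau$ in case (II). Let $n\ge1$ be the largest integer with $4^{n-1}\le\max\{1,e^{\tau'}/(3A)\}$. By the definition of $\ell$ and the maximality of $n$,

$$4^{n-1}\le\min\{\Delta,M/A,W_1,W_2\},\qquad n\gtrsim\max\{1,\tau'\}/A.$$

For $0\le j<n$, set

$$P=A\Delta/n,\qquad U_j=2^j\max\{1,P/W_2\},\qquad V_j=P/U_j .$$

Since $2^{n-1}\le\min\{P,W/P,W_1,W_2\}$, we have $1\le U_j\le W_1$ and $1\le V_j\le W_2$. The rectangles

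$$z+(16\lfloor U_j\rfloor,32\lfloor U_j\rfloor]\times(0,16\lfloor V_j\rfloor]$$

are disjoint, and their union $R$ has $\asymp A\Delta$ points. Apply Lemma 2 to each of them with $H=32$.

- In case (I), we get $\eta\gtrsim\tau/(\ell P)\gtrsim\tau/(A^2\Delta)$.
- In case (II), $U_j\le e^{\tau/2}AL_1$, so $|t|/U_j\ge\tau/A$. We get $\eta\gtrsim\min\{1,\tau\}/(AP)\gtrsim\tau/(A^3\Delta)$.

Thus, for every $z'$ in the case and every real $c$, the set $\mathcal G(z,z',c,c_1\tau/(A^3\Delta))$ contains at least $1/256$ of $R$.

On $R$ we have $\nu(b)\asymp1/(WJ^2)$. Each of these sets therefore has probability $\gtrsim1$ under $\nu$ conditioned on $R$. The number of random beams in $R$ is binomial with mean $\gtrsim A/J^2$. Apply (S) conditionally on this number, and average using the binomial generating function. This gives

$$\Pr(Y>CA^6)\le Ce^{-c_2A/J^2}\qquad(1\le A\le M).$$

Together with (19),

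$$\mathbb EY\lesssim1+\sum_{A=1}^\infty(A+1)^6e^{-c_2A/J^2}+J^{12}M^4e^{-c_2M/J^2}\lesssim J^{20}.\qquad∎$$

## Appendix E: Proof of Lemma 4

Drop the index $i$. The lattice $\{(t,\kappa t-k):t,k\in\mathbb Z\}$ has covolume one. For $\tau\le\ell/4$, $n(\tau)$ counts its points in the box $[-T(\tau),T(\tau)]\times[-\tau/\ell,\tau/\ell]$.

Put $v(\tau)=T(\tau)\tau/\ell$. Some arc of length $\tau/\ell$ contains $\kappa t\bmod1$ for at least $v(\tau)$ integers $t\in[0,T(\tau)]$. Subtracting one of them from all of them gives

$$n(\tau)\ge v(\tau). \tag{20}$$

The boxes are nested. The range of $\tau$ on which $n(\tau)\ge3$ therefore splits into at most two intervals.

- On the first, the lattice points in the box are multiples of one primitive vector $(t_0,d_0)$. Then $m\le n\le3m$, where $m(\tau)=\min\{T(\tau)/|t_0|,\ \tau/(\ell|d_0|)\}$. The second entry is omitted if $d_0=0$.
- On the second, they are not collinear. Their convex hull is symmetric and has area $S\in[2,4v]$. Pick's theorem gives $n\le2S+2\le12v$.

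On each interval, $\log n(\tau)\asymp g(\tau)$ for a positive concave function, namely $g=\log3m$ or $g=\log12v$. Concavity holds because $\log\tau$ and $\log(e^\tau-1)$ are concave.

Let $\tau$ be the smallest $\tau_k$ in one interval. Concavity gives $g(2^j\tau)\le2^jg(2\tau)$ whenever $j\ge1$ and $2^j\tau$ lies in that interval. The sum of $g(\tau_k)/\tau_k^2$ over the interval is thus at most a constant times its first two terms. Each of these is $\lesssim\Theta$. ∎

## Appendix F: Proofs of the Corollaries

Let $0<\mu_0\le\min\{1,\mu\}$. The points $(t/L_i,\ell(\kappa_it-k))$ counted by $n_i(\tau)$ are $\mu_0$-separated in the maximum norm. Hence $n_i(\tau)\le(1+2\tau e^\tau/\mu_0)^2$, and $n_i(\tau)=1$ for $\tau<\mu_0/2$. Therefore

$$\Theta\lesssim\ell^{-2}\log W+\mu_0^{-2}. \tag{21}$$

For consecutive Fibonacci numbers $N,X$, we also have

$$t\,\|\kappa t\|_{\mathbb Z}\ge1/4\qquad(1\le t<X). \tag{22}$$

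Indeed, if $q_j\le t<q_{j+1}$ are consecutive convergent denominators, then $\|\kappa t\|_{\mathbb Z}\ge1/(q_j+q_{j+1})$ [14]. All partial quotients of $\kappa$ are at most 2, so $q_{j+1}\le3q_j$.

**Corollary 1.** Here $L\ge\log W\ge\ell$. Clearly $\mu\ge1/L$. Put $Q=\sqrt{L\ell}$. Dirichlet's theorem gives $1\le t\le Q$ with $\|\kappa_1t\|_{\mathbb Z}\le1/Q$, so $\mu\le\sqrt{\ell/L}\le1$.

Since $\ell^{-2}\log W\le L/\ell\le\mu^{-2}$, (21) gives $\Theta\lesssim\mu^{-2}$. Conversely, $n_i(\mu)\ge3$ for some $i$, so $\Theta\gtrsim\mu^{-2}$ if $\mu\le\ell/4$. If $\mu>\ell/4$, the first term of (7) gives the same bound. Theorem 2 now gives the general formula.

For (a), taking $t=q$ gives $\mu\le q/L$.

For (b), (22) gives $\max\{\ell\|\kappa_it\|_{\mathbb Z},t/L_i\}\ge\frac12\sqrt{\ell/L}$ for $t<X_i$ at a Fibonacci end. If $t\ge X_i$ or $W_i\le M$, then $t/L_i\ge1$.

For (c), choose a prime $q\in(Q,2Q]$. At each end put $a=\lfloor\kappa q\rfloor$ and keep $N'=\lfloor aX/q\rfloor$ antennas. Since $Q^2\lesssim LM\le X$, we have $0\le N-N'\lesssim X/Q$. For large $C_0$, we have $1\le a<q$, condition (1) holds with margin $\delta/2$, and $r_0$ changes by a bounded factor. For $1\le t\le c_3Q$ with $c_3$ small,

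$$\|N't/X\|_{\mathbb Z}\ge\frac1q-\frac tX\ge\frac1{2q}.$$

The new arrays thus have $\mu\gtrsim\min\{\ell/Q,Q/L\}=\sqrt{\ell/L}$.

**Corollary 2.** Since $P_e^\star$ is nonincreasing in $M$, it suffices to evaluate it at constant multiples of each claimed order. In the first row, $W_1\asymp r_0\asymp N$, $W_2=1$ and $\ell\asymp1$, so Corollary 1 applies directly.

In the second row, $W\asymp r_0\asymp N^2$ and $\ell\asymp\log N$. Hence

$$P_e^\star\asymp\min\{1,\ \Theta N^2/M^2\},$$

and the first term of $\Theta$ is $\asymp1/\ell$.

For a fixed ratio with denominator $q$, we have $n_i(\log(1+q))\ge3$, so $\Theta\gtrsim1$. For $M\ge X$, (21) with $\mu_0=1$ gives $\Theta\lesssim1$. The required $M$ is therefore of order $N$.

For Fibonacci ratios, the relevant range has $1\le L_i\le\sqrt\ell$ and $T_i(\ell/4)<X$. If $n_i(\tau)>1$, then (22) forces $\tau e^\tau\ge\sqrt\ell/4$. In that case $\tau\gtrsim\log\ell$ and $\log n_i(\tau)\le\log(3L_ie^\tau)\lesssim\tau$. Conversely, (20) gives $n_i(2\log\ell)\ge\ell$. Thus $\Theta\asymp1/\log\ell$, and the required $M$ is of order $N/\sqrt{\log\log N}$. ∎
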